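# Augmentation Cannot Replace Local Samples: The Round Complexity of Non-Convex Class-Imbalanced Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmentation-based federated learning rebalances local datasets in order to converge in fewer rounds. We determine how many rounds are needed when clients hold finitely many real samples and may reuse them freely. For smooth non-convex losses and any fixed number of classes, our upper and lower bounds match up to logarithmic factors for every client-class count table. Once the federation has enough data to solve the problem, the table enters only through each client's count of its own scarcest class. The lower bound covers all randomized first-order protocols, with unlimited message length and up to quasi-polynomial local computation. It is attained by a protocol whose local steps use undersampled data and which evaluates each sample at most twice. In the worst case, oversampling, reweighting and repeated epochs therefore save at most logarithmic factors.

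## I. Introduction

In Federated Learning (FL), a client may hold thousands of samples of one class and a single sample of another. Local training on such data drifts away from the common objective, and correcting the drift costs communication. A popular remedy is to enlarge the rare classes by augmentation [1], [2]. This paper asks how much communication that remedy can save.

### A. Motivation

Nair M, Jagadeesh and Datta [1] split the non-convex FedAvg drift into a label proportion imbalance $\mathcal I$ and a conditional heterogeneity $\Gamma$. They allocate augmentation to reduce $\mathcal I$ under a constraint on the global imbalance $J$, and leave $\Gamma$ outside the optimization. Yet if every client has one sample of each class, duplication alone gives $\mathcal I=J=0$. Proportions cannot show what a small real sample is worth.

Existing complexity results do not settle this either. Non-convex federated rates [3], [4] are stated in terms of oracle calls and a heterogeneity parameter. The lower bounds in [4], [5] do not constrain rounds when clients share a population objective and local queries are plentiful. That is precisely the situation after local balancing. The results in [6]–[8] address extensive local computation or sample reuse, but for convex losses.

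Two questions remain. (i) Given the table of real counts, what is the least number of rounds needed to train on the balanced objective? (ii) Which allocation of augmentation attains it?

**Table I. Closest earlier results.**

| Work | Losses | Source of hardness | Arbitrary count table |
|---|---|---|---|
| [4] | non-convex | heterogeneity, query count | no |
| [5] | non-convex, centralized | query count | no |
| [6], [7] | convex | dissimilarity, random allocation | no |
| [8] | convex, interpolating | query count, shared pool size | no |
| This paper | non-convex | real samples at each client | yes |

### B. Contributions

We answer both questions in the minimax sense. Let $T=L\Delta/\epsilon^2$ be the usual iteration count of gradient descent. Let $M$ be the sum over clients of their smallest class counts. In the main regime, the optimal number of rounds is
$$\tilde\Theta\big(\min\{T,\;T^2/M\}\big),$$
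and no augmentation is needed to attain it. Theorem 1 treats all tables. It is a communication counterpart of the statistical optimality of undersampling in centralized nonparametric classification [9].

The main contribution is the lower bound. We construct a loss on which each unit of progress costs either a round or a real sample. A sample that has been used stays useless along the resulting trajectory, whatever is communicated later.

Several ingredients come from earlier work:

- Eliminating samples by fingerprinting comes from adaptive data analysis [11]–[13].
- Our addressing map is a smooth form of locality-sensitive hashing [14].
- Our embedding is inspired by Bourgain's embedding of trees [15] and is smoothed by the method of Lasry and Lions [16]. Hyperbolic geometry was used for optimization lower bounds in [17].
- Diluting informative samples follows [5].
- The upper bound schedules SPIDER [10] on one client at a time, as in [3], [4].

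## II. System Model for Class-Imbalanced FL

There are $K$ clients, $C$ classes and a count table $\mathbf N=[n_k^{(c)}]$. Client $k$ holds $n_k^{(c)}$ samples from the class distribution $\mathcal D_c$, and all samples are independent. The objective is the balanced population loss
$$F(\mathbf w)=\frac1C\sum_{c=1}^C F_c(\mathbf w),\qquad F_c(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_c}f(\mathbf w;\xi),\qquad \mathbf w\in\mathbb R^d .$$

We use the intermittent communication model [18] with stored samples. An *$(R,Q)$-protocol* has $R\ge1$ rounds. In each round, every client adaptively queries $f(\mathbf w;\xi)$ and $\nabla f(\mathbf w;\xi)$ at arbitrary points, on its own samples. At the end of the round, all queries and answers become public. At most $Q$ queries are made in total, where $Q\ge2$. The output $\hat{\mathbf w}$ is any measurable function of the transcript and a shared random seed.

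This model includes every synthetic sample whose loss is evaluated through queries to real samples. It thus covers duplication, reweighting, mixtures of losses and repeated epochs. A fixed family of input transformations, such as rotations and flips, is also covered in the worst case, since the loss may be invariant under it. The model excludes transferring raw samples and using generators that inspect raw features or bring outside knowledge.

Define
$$m_k=\min_c n_k^{(c)},\qquad n_{\min}=\min_c\sum_k n_k^{(c)},$$
and let $M_R$ be the sum of the $\min(R,K)$ largest values of $m_k$.

Throughout, $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $C$, never on a dimension.

## III. Convergence Analysis

We use the standard assumptions of [5], [10]. For every class $c$ and $\xi\sim\mathcal D_c$:

- **A1 (Mean-squared smoothness).** $\mathbb E\|\nabla f(\mathbf w;\xi)-\nabla f(\mathbf w';\xi)\|^2\le L^2\|\mathbf w-\mathbf w'\|^2$.
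- **A2 (Unbiasedness and bounded variance).** $\nabla f(\mathbf w;\xi)$ has mean $\nabla F_c(\mathbf w)$ and variance at most $\sigma^2$.
- **A3 (Initial gap).** $F(0)-\inf F\le\Delta$.

A protocol *succeeds* if $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\epsilon$ on every such instance. Put
$$T=\frac{L\Delta}{\epsilon^2},\qquad S=\frac\sigma\epsilon,\qquad \Pi(R)=R+\sqrt{RM_R}+\frac{M_R}{S},$$
and assume $T,S\ge1$.

**Lemma 1.** *Fix $\mathbf N,R,Q$ and a real $b\ge1$. Let*
$$\nu=\big\lceil C\,(2M_R/b+R\log_2(2K)+4)\big\rceil,\qquad \ell_0=\log(\nu\log Q).$$
*There is a dimension $d$ in which every $(R,Q)$-protocol has an instance satisfying A1–A3 with $L,\sigma=O(\sqrt b)$ and $\Delta=O(\nu\ell_0)$, on which $\|\nabla F(\hat{\mathbf w})\|\gtrsim\ell_0^{-4}$ with probability at least $1/2$. If $b=1$, every sample loss is $O(1)$-smooth.*

*Proof.* See Appendix A.

Rescaling this instance and optimizing $b$ shows that $R$ rounds are worth about $\Pi(R)$ gradient steps.

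**Theorem 1.** *There is a constant $\kappa$, depending only on $C$, such that the following holds for every table $\mathbf N$. Let $\mathcal L=\kappa\log^{13}(3+KT\log Q)$.*

*(a) If $T\le\Pi(R)/\kappa$ and $n_{\min}\ge\kappa(TS+S^2)$, then Algorithm 1 succeeds in every dimension within $2R$ rounds. It makes $O(TS+S^2)$ queries, at most two per sample.*

*(b) If $T\ge\mathcal L\,\Pi(R)$ and $S\ge\mathcal L$, then in some finite dimension no $(R,Q)$-protocol succeeds.*

*Proof.* See Appendix B.

**Remark 1.** Since $\Pi(2R)\le2\Pi(R)$, the two thresholds on $T$ match up to $O(\mathcal L)$. The query budget enters only through $\log\log Q$. Even $Q=\exp(T^{100})$ leaves $\mathcal L$ polylogarithmic in $KT$.

**Remark 2.** The theorem is a dimension-free worst-case statement, and the dimension of the hard instance is extremely large. It does not contradict the empirical gains in [1]. It shows that a guarantee of such gains needs assumptions beyond smoothness, variance and class counts.

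### A. The Local Measure, $M_R$

Let $M=\sum_k m_k$. Assume $S\ge\mathcal L$, the sample condition in (a), and a budget $Q$ large enough to run Algorithm 1. If $K\le\min\{T,T^2/M\}$ and $M\le TS/(3\mathcal L)$, substitution in Theorem 1 gives the optimal number of rounds as
$$\tilde\Theta\left(\min\left\{\frac{L\Delta}{\epsilon^2},\ \frac{L^2\Delta^2}{M\epsilon^4}\right\}\right).$$

When $M\le T$, local training is therefore essentially no better than one gradient step per round. This holds even if every client has every class, so that augmentation can make $\mathcal I=J=0$. The case $b=1$ of Lemma 1 shows that the obstruction persists for individually $L$-smooth losses whenever $T\ge\mathcal L(R+M_R)$. For scale, table D3 of [1] has 33,890 samples and $M=8$.

For two classes, $M$ is determined up to a factor of two by the measures of [1]. Let client $k$ have $n_k$ samples with label proportions $\pi_k$. Put $n=\sum_kn_k$, $p_k=n_k/n$ and $\pi=\sum_kp_k\pi_k$. Those measures are $\mathcal I=\sum_kp_k\|\pi_k-\pi\|^2$ and $J=\|\pi-(\frac12,\frac12)\|^2$. Since $\sum_kp_k\|\pi_k\|^2=\frac12+\mathcal I+J$ and $m_k\le n_k(1-\|\pi_k\|^2)\le2m_k$,
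$$\tfrac n2\left(\tfrac12-\mathcal I-J\right)\le M\le n\left(\tfrac12-\mathcal I-J\right).$$
Thus $\mathcal I+J$ does govern the optimal number of rounds, but it must be computed **before** augmentation.

### B. The Global Measure, $n_{\min}$

For $T\ge8$ and $S\ge\mathcal L$, the sample condition in (a) is necessary up to $O(\mathcal L)$, however many rounds are used.

First, $n_{\min}\gtrsim S^2$ by a standard testing argument (compare [19]). Give the rarest class the loss $\frac L2(w-\xi)^2$ with $\xi\sim\mathcal N(\pm4C\epsilon/L,\sigma^2/L^2)$, and give the others $\frac L2w^2$. Then $F'(w)=Lw\mp4\epsilon$, and the two data distributions have KL divergence $32C^2n_{\min}/S^2$.

Second, merge all clients and apply (b) with $K=R=1$. Success requires
$$T<\mathcal L\,(1+\sqrt{n_{\min}}+n_{\min}/S)\lesssim\mathcal L\,n_{\min}/S.$$

## IV. An Optimal Protocol without Augmentation

A *tuple* consists of one sample from each class, and its loss is the average of their losses. Tuple gradients are unbiased for $\nabla F$ and satisfy A1 and A2. Undersampling gives client $k$ exactly $m_k$ disjoint *local* tuples. The members of a *pooled* tuple may belong to different clients.

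Let $\bar q=\lceil8S\rceil$. A gradient estimate $\mathbf g$ is maintained by two operations, each on unused tuples.

- A *refresh* sets $\mathbf g$ to the average gradient of $\bar q^2$ tuples.
- A *$j$-transport* from $\mathbf w$ to $\mathbf w'$ adds the average of $\nabla f(\mathbf w')-\nabla f(\mathbf w)$ over $j$ tuples.

**Algorithm 1 (Undersampled relay).** Set
$$q=\min\Big\{\bar q,\ \max\big\{1,\lfloor\sqrt{M_R/(4R)}\rfloor\big\}\Big\}.$$
Starting from $0$, take $T'=\lceil16T\rceil$ steps in blocks of $q$. Assign each block to a leader among the clients counted in $M_R$, and reserve its local tuples in advance. Each block has two phases.

1. **Anchor.** If $M_R>4R\bar q^2$, the leader refreshes with local tuples. Otherwise, one round supplies the estimate from pooled tuples. That round performs a refresh in the first block and every $\lfloor\bar q/q\rfloor$ blocks thereafter. In other blocks, it moves the previous anchor estimate to the current point by $q$ successive $\bar q$-transports along equal parts of the connecting segment.
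2. **Local steps.** The leader takes $q$ steps $\mathbf w\leftarrow\mathbf w-\frac{\epsilon}{8L}\,\mathbf g/\|\mathbf g\|$, with a local $q$-transport between consecutive steps. It does not move if $\mathbf g=0$.

Return the starting point of a uniformly random step.

## Appendix

### A. Proof of Lemma 1

Step 1 builds a feature map. Step 2 converts problems on a hyperbolic half-space into Euclidean ones without creating stationary points. Step 3 defines a system of equations that every near-stationary point must solve. Step 4 shows that no protocol solves it.

Norms of derivatives are operator norms. We write $\operatorname{cut}$ for a smooth radial map into the unit ball that is the identity on the ball of radius $1/2$ and has first two derivatives $O(1)$.

#### Step 1: A feature map

**Claim 1.** *For every $d'$ there is a smooth map $\phi$ from $\mathbb R^{d'}$ to the nonnegative unit vectors of $\ell^2$, using finitely many coordinates on each bounded set, with the following properties.*

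*(a) Its derivatives of orders one to three are $O(1)$.*

*(b) $\|\phi(y)-\phi(y')\|\gtrsim\min\{1,\|y-y'\|\}$.*

*(c) If $\|y-y'\|\ge4$, then $\sum_{a:\phi_a(y')\ne0}\phi_a(y)^2\le13/16$.*

*(d) For a constant $r_1\in(0,1)$, the map $\operatorname{dec}(x)=\arg\min_y\|x-\phi(y)\|$ is well defined at distance less than $r_1$ from the image of $\phi$. Its first two derivatives are $O(1)$. If $\|x-\phi(y)\|<r_1$, then $\|\operatorname{dec}(x)-y\|\lesssim\|x-\phi(y)\|$.*

*Proof.* Take a smooth even $\beta\ge0$, supported on $[-1,1]$, with $\beta'<0$ on $(0,1)$ and $\sum_{j\in\mathbb Z}\beta(u-j)^2=1$. Set
$$\phi(y)=2^{-(d'+1)/2}\big(\beta(\langle\varepsilon,y\rangle-j)\big)_{\varepsilon\in\{\pm1\}^{d'},\ j\in\mathbb Z/2}.$$

For uniform $\varepsilon$, we have $\mathbb E\langle\varepsilon,h\rangle^6\le15\|h\|^6$, so Hölder's inequality gives (a). The Paley–Zygmund inequality gives $\Pr(|\langle\varepsilon,h\rangle|\ge\|h\|/2)\ge3/16$, which proves (c).

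For $u<u'$, choose $j\in\mathbb Z/2$ with $u-j\in[\frac14,\frac34]$. Then $\beta(u-j)-\beta(u'-j)\gtrsim\min\{1,u'-u\}$. Together with the same probability bound, this proves (b).

For (d), property (b) confines all points at least as good as $y$ to a ball of radius $O(\|x-\phi(y)\|)$ around $y$. There the Hessian of $\frac12\|x-\phi(\cdot)\|^2$ is $D\phi^\top D\phi-\langle x-\phi,D^2\phi\rangle$. By (a) and (b), it is bounded below by a positive constant when $r_1$ is small. The implicit function theorem and (a) finish the proof. ∎

#### Step 2: Transfer to Euclidean space

Let $Z\ge10$ and $\lambda=\log Z$. Let $\Omega\subset\mathbb R^{d'}$ be compact and convex, with $0\in\Omega$ and diameter at most a sufficiently small constant times $1/\lambda$. Put
$$\mathcal P=(-\infty,Z]\times\Omega,\qquad |(\dot s,\dot\omega)|_s=|\dot s|+(1+e^s)\|\dot\omega\|.$$

Call a $C^2$ function $h(s,\omega)$ on $\mathbb R\times\mathbb R^{d'}$ *regular* if $\|\partial_s^iD_\omega^jh\|\lesssim e^{js}$ for $1\le i+j\le2$. Say that $h$ *descends at* $p=(s,\omega)\in\mathcal P$ if some direction $\dot p$, feasible for $\mathcal P$ and with $|\dot p|_s\le1$, has $-Dh(p)\dot p\gtrsim1$.

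**Claim 2.** *There are a dimension $d$ and maps $V:\mathbb R^d\to[1,\infty)$, $\mathcal R:\mathbb R^d\to\mathbb R\times\mathbb R^{d'}$ and $p:\mathbb R^d\to\mathcal P$, depending only on $Z$ and $\Omega$, with $V(0)=1$ and $\mathcal R(0)=0$. For a suitable $\gamma\asymp\lambda^{-5/2}$ and every regular $h$:*

*(a) $V$ and $h\circ\mathcal R$ are $O(1)$-Lipschitz and have $O(1)$-Lipschitz gradients.*

*(b) If $h$ descends at $p(x)$, then $\|\nabla(V+\gamma\,h\circ\mathcal R)(x)\|\gtrsim\lambda^{-4}$.*

*Proof.* **The embedding.** Take a smooth $\alpha$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$, with $\alpha'>0$ in between. For integers $0\le i\le\log_2Z$ and $j\in2^i\mathbb Z\cap[0,Z]$, set $a_{ij}(s)=2^i\alpha((s-j)/2^i)$. Define
$$\Psi(s,\omega)=\Big(As,\ \omega,\ \big(a_{ij}(s)\phi(e^j\omega)\big)_{i,j}\Big),\qquad(s,\omega)\in\mathcal P.$$
This uses finitely many coordinates, which define $\mathbb R^d$. Write $x=(x_0,x_\omega,(x_{ij}))$, and call $x_0$ the clock.

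For each $i$, at most three $a_{ij}'(s)$ are nonzero. Hence the non-clock part of $\partial_s\Psi$ has norm at most some $B\asymp\sqrt\lambda$, with $B\ge1$. Take $A$ to be a large constant times $B^3$.

We have $\|\partial_s^2\Psi\|\lesssim1$. Since $a_{ij}(s)=0$ unless $j\le s-2^i$, summing over $i,j$ gives
$$\|D_\omega\Psi\|+\|\partial_sD_\omega\Psi\|\lesssim1+e^s,\qquad\|D^2_\omega\Psi\|\lesssim e^{2s}.\tag{1}$$

If $\|\Psi(p)-\Psi(p')\|$ is below a small constant, then
$$|p-p'|_s\lesssim\|\Psi(p)-\Psi(p')\|.\tag{2}$$
For $s<6$, the first two components of $\Psi$ give (2). For $s\ge6$, use also Claim 1(b) on the component $(i,j)=(0,\lfloor s\rfloor-5)$.

Fix $y\in\mathbb R^d$ at distance $r$ from $\Psi(\mathcal P)$. Call $p$ *nearest* if $\|y-\Psi(p)\|=r$. Such points exist because $\Psi$ is proper. They satisfy
$$\langle y-\Psi(p),D\Psi(p)\dot p\rangle\le0\quad\text{for all feasible }\dot p.\tag{3}$$

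**Small distances.** If $p$ and $p'$ are nearest and $r$ is small, Taylor's formula and (1)–(3) give
$$\tfrac12\|\Psi(p')-\Psi(p)\|^2=\langle y-\Psi(p),\Psi(p')-\Psi(p)\rangle\lesssim r\|\Psi(p')-\Psi(p)\|^2.$$
So the nearest point is unique when $r<r_0$, for a constant $r_0\in(0,1)$ independent of $A$.

**Large distances.** Let $r\ge r_0$. Draw $p$ from any distribution on nearest points, and put $g=y-\mathbb E\Psi(p)$. We show that
$$\|g\|\gtrsim r/B^5.\tag{4}$$

Assume $\|g\|\le r/2$, since otherwise (4) holds. Let $p=(s,\omega)$ and $p'=(s',\omega')$ be independent copies. Then
$$\mathbb E\|\Psi(p)-\Psi(p')\|^2=2(r^2-\|g\|^2)\ge\tfrac32r^2.$$
The distance is at most $2r$, so the event $\mathcal E=\{\|\Psi(p)-\Psi(p')\|\ge r\}$ has probability at least $1/6$.

Optimality in $s$ gives $s=\min\{Z,\,y_0/A+\zeta/A^2\}$ for some $|\zeta|\le rB$. Hence
$$|s-s'|\le2rB/A^2.\tag{5}$$

Decreasing $s$ is always feasible, so (3) gives $\langle y-\Psi(p),\partial_s\Psi(p)\rangle\ge0$. Averaging and symmetrizing,
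$$2\langle g,\mathbb E\,\partial_s\Psi(p)\rangle\ge\mathbb E\langle\Psi(p)-\Psi(p'),\partial_s\Psi(p)-\partial_s\Psi(p')\rangle=\mathbb E(\Sigma_1+\Sigma_2),\tag{6}$$
where
$$\Sigma_1=\sum_{i,j}\big(a_{ij}(s)-a_{ij}(s')\big)\big(a'_{ij}(s)-a'_{ij}(s')\big),$$
$$\Sigma_2=\tfrac12\sum_{i,j}\big(a_{ij}(s)a'_{ij}(s')+a'_{ij}(s)a_{ij}(s')\big)\|\phi(e^j\omega)-\phi(e^j\omega')\|^2.$$
Always $\Sigma_2\ge0$, and $|\Sigma_1|\le4rB^3/A^2$ by (5).

On $\mathcal E$, assume $s\le s'$ by symmetry, and put $\delta=\log(1+e^s\|\omega-\omega'\|)$. By (5), replacing $s'$ with $s$ moves $\Psi(p')$ by at most $r/4$. Now join $(s,\omega)$ to $(s,\omega')$ by decreasing $s$ by $\delta$, moving $\omega$ to $\omega'$, and increasing $s$ again. The clock changes cancel, so (1) gives
$$r\lesssim B\delta+\|\omega-\omega'\|.$$
The diameter bound on $\Omega$ now implies $\delta\gtrsim r/B$, and then $s\ge\max\{3,\delta\}$.

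We keep one term of $\Sigma_2$.

- If $\delta\le3$, take $i=0$ and the integer $j$ with $s-j\in[2,3)$. Then $e^j\|\omega-\omega'\|\gtrsim\delta$, so $\Sigma_2\gtrsim\delta^2$.
- If $\delta>3$, take $i$ with $3\cdot2^i\le\delta<6\cdot2^i$, and $j\in2^i\mathbb Z$ with $(s-j)/2^i\in[2,3)$. Then $j\ge s-\delta\ge0$ and $e^j\|\omega-\omega'\|\ge1/2$, so $\Sigma_2\gtrsim\delta$.

In both cases $\Sigma_2\gtrsim r/B^2$ on $\mathcal E$. By the choice of $A$, the right side of (6) is $\gtrsim r/B^2$. Since $\|\partial_s\Psi\|\le2A$, this proves (4).

**The potential $V$.** Write $\operatorname{dist}$ for the distance to $\Psi(\mathcal P)$. The function
$$U(y)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y)^2=\max_{p\in\mathcal P}\big\{\langle y,\Psi(p)\rangle-\tfrac12\|\Psi(p)\|^2\big\}$$
is convex. Its subdifferential is the convex hull of the nearest $\Psi(p)$. Define
$$W(x)=\max_y\big\{\tfrac12\operatorname{dist}(y)^2-\|x-y\|^2\big\},\qquad V=\sqrt{1+W}.$$

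The maximizer is $y=\operatorname{prox}_U(2x)$, so $g:=\nabla W(x)=2(y-x)$ is $O(1)$-Lipschitz in $x$. Also $2x-y\in\partial U(y)$, so $g$ has the form $y-\mathbb E\Psi(p)$ considered above.

Let $r=\operatorname{dist}(y)$, and let $p(x)=(s_*,\omega_*)$ be the lexicographically first nearest point of $y$. Then
$$\|g\|\le r,\qquad \tfrac14r^2\le W\le\tfrac12r^2,\qquad\|x-\Psi(p(x))\|\le\tfrac32r\le3V.\tag{7}$$
Thus $\nabla V=g/(2V)$ is bounded and $O(1)$-Lipschitz. On $\Psi(\mathcal P)$, we have $r\le\|x-y\|\le r/2$, so $r=0$ and $V=1$.

**The retraction $\mathcal R$.** Put $\kappa_1=7/r_1$ and $\bar s=x_0/A$. For all $i\ge0$ and $j\in2^i\mathbb Z$, define
$$\vartheta_{ij}(x)=\beta\big(\log_2(\kappa_1V)-i\big)^2\,\beta\big((\bar s-j)/2^i-6\big)^2.$$
These functions sum to one, and only $O(1)$ of their supports meet any point. Their first two derivatives are $O(1)$, with second derivatives understood almost everywhere. On the support of $\vartheta_{ij}$,
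$$\kappa_1V/2\le2^i\le2\kappa_1V,\qquad5\cdot2^i\le\bar s-j\le7\cdot2^i.$$
By (7), $s_*-j\ge4\cdot2^i$ there.

If $j\ge0$, component $(i,j)$ therefore exists, $a_{ij}(s_*)=2^i$, and $\|2^{-i}x_{ij}-\phi(e^j\omega_*)\|<r_1$. In this case set $\omega_{ij}(x)=e^{-j}\operatorname{dec}(2^{-i}x_{ij})$. If $j<0$, set $\omega_{ij}(x)=\operatorname{cut}(x_\omega)$. In either case, $\omega_{ij}(x)-\omega_*$ and the first two derivatives of $\omega_{ij}$ are $O(e^{-j})$. Define
$$\mathcal R(x)=(s(x),\omega(x))=\Big(\bar s-14\kappa_1(V-1),\ \sum_{i,j}\vartheta_{ij}\omega_{ij}\Big).$$

Every contributing index has $j\ge s(x)-14\kappa_1$. The derivatives of the weights sum to zero, so we may subtract the fixed vector $\omega_*$ when differentiating at $x$. This gives $\|D\omega\|+\|D^2\omega\|\lesssim e^{-s(x)}$, and the chain rule proves (a). Moreover, $\mathcal R\circ\Psi$ is the identity on $\mathcal P$, and $\Psi(0,0)=0$.

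**The gradient bound.** Let $\gamma$ be a small constant times $B^{-5}$. If $r\ge r_0$, then (4) and (7) give $\|\nabla V\|\gtrsim B^{-5}$. This dominates $\gamma\nabla(h\circ\mathcal R)$, so (b) holds.

If $r<r_0$, then $g=y-\Psi(p(x))$ and $\|\nabla V\|\ge r/4$. Hence either the gradient in (b) has norm at least $\gamma$, or $r\lesssim\gamma$. In the latter case, let $\dot p$ be a descent direction at $p=p(x)$, and put $\dot x=D\Psi(p)\dot p$. Then $\|\dot x\|\lesssim A$, and $\langle\nabla V(x),\dot x\rangle\le0$ by (3). By (a), (7) and $\mathcal R\circ\Psi=\mathrm{id}$,
$$-\langle\nabla(h\circ\mathcal R)(x),\dot x\rangle\ge-Dh(p)\dot p-O(\gamma A)\gtrsim1.$$
The gradient in (b) therefore has norm $\gtrsim\gamma/A\asymp\lambda^{-4}$. ∎

#### Step 3: The instance

There are $\nu$ stages, assigned to the classes cyclically. Write $c(t)$ for the class of stage $t$. Put $\eta=1/(100\nu)$, and choose an integer $\mu\asymp\log(Q\nu)$ with
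$$Q(13/16)^\mu\le\big(\eta/(4\nu)\big)^2.\tag{8}$$
For a large constant $\kappa_2$, set
$$\Lambda=(\kappa_2\nu\mu)^4,\qquad\tau=\eta\Lambda^{-\nu},\qquad Z=\log(1/\tau).$$
Then $Z\lesssim\nu\ell_0$ and $\lambda=\log Z\lesssim\ell_0$.

**Scores.** The variable is $\omega=(\omega_1,\dots,\omega_\nu)$. Recursively define
$$\psi_t(\omega)=\phi\big(8\Lambda^{t-1}\bar\omega_{<t}/\eta\big)^{\otimes\mu}\otimes H_t^{-1/2}\mathbf 1_{H_t},\qquad z_t=\operatorname{cut}(\Lambda^t\omega_t),\qquad\bar\omega_t=\Lambda^{-t}z_t.$$
The first factor of $\psi_1$ is omitted. Since $\bar\omega_{<t}$ is bounded, the unit vector $\psi_t$ uses a finite coordinate set $\mathcal A_t$, and we let $\omega_t\in\mathbb R^{\mathcal A_t}$.

The repetition counts $H_t$ are chosen in order, as large as required below. They affect only the dimension. Note that $\psi_{t,a}^2\le1/H_t$.

Let $\Omega=\{\omega:\|\omega_t\|\le\Lambda^{-t}/2\text{ for all }t\}$. Its diameter is at most $2/\Lambda$, so Claim 2 applies. For a table $u$ with entries in $[-1,1]$, define the *score*
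$$\theta_t^u(\omega)=\sum_{a\in\mathcal A_t}\psi_{t,a}\,z_{t,a}\,u_{t,a}\in[-1,1].$$
As a function of $\bar\omega_{\le t}$, it is Lipschitz with constant $\Lambda^t+O(\mu\Lambda^{t-1}/\eta)\le2\Lambda^t$.

Draw a hidden table $v$ with independent entries uniform on $[-1,1]$. Call $\omega\in\Omega$ a *solution* if
$$|\theta_t^v(\omega)-\tfrac18|\le\eta\quad\text{for all }t.$$

Call $v$ *good* if $\|\psi_t(\omega)\odot v_t\|\ge1/2$ for all $t$ and $\omega$, where $\odot$ is the entrywise product. It suffices that every group of $H_t$ repeated coordinates has mean square at least $1/4$. Since $\mathbb Ev_{t,a}^2=1/3$, large $H_t$ make $v$ good with probability at least $0.99$.

**Losses.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define the ideal and the gated residuals by
$$\rho_t=\Lambda^{-t}(\theta_t^v-\tfrac18),\qquad\rho_t^u=\Lambda^{-t}(\theta_t^u-\tfrac18)\prod_{l<t:\ c(l)=c(t)}\chi\Big(\frac{\theta_l^u-1/8}{\eta}\Big).$$
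Put
$$P_c=\tau^2+\sum_{t:\,c(t)=c}\rho_t^2,\qquad h_c=-s+C\log(1+e^{2s}P_c),\qquad h=\frac1C\sum_ch_c.$$
Define $P_c^u$ and $h_c^u$ in the same way from $\rho^u$.

A sample of class $c$ is *informative* with probability $1/b$. It then carries independent signs $u_{t,a}\in\{\pm1\}$ with means $v_{t,a}$, for the stages of class $c$, and its loss is
$$f=V+\gamma b\,h_c^u\circ\mathcal R.$$
Every other sample has loss $V$.

**Claim 3.** *The functions $h_c$ and $h_c^u$ are regular, and $\sup|\mathbb E_uh_c^u-h_c|\lesssim1/(\eta\Lambda)$. If $v$ is good, then $h$ descends at every $(s,\omega)\in\mathcal P$ for which $\omega$ is not a solution.*

*Proof.* **Regularity.** Put $E=\nu\mu/\eta$. Consider a derivative of $\rho_t$ or $\rho_t^u$ of order $i$ in $\omega_t$ and order $j$ in $\omega_{<t}$, with $i+j\le2$. By the product rule, its norm is
$$O\big(\Lambda^{t(i+j-1)}(E/\Lambda)^j\big).$$
So the Jacobian of $\rho$ and the matrix $\sum_{c(t)=c}\rho_tD^2\rho_t$ each consist of a block-diagonal part of norm $O(1)$ and a remainder of norm $O(\nu E/\Lambda)$. The same holds for $\rho^u$. The remainder is as small as we wish for large $\kappa_2$.

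For $P=P_c$ or $P=P_c^u$, it follows that $\|D^2P\|\lesssim1$ and $\|\nabla P\|\lesssim\sqrt P$. Differentiating $\log(1+e^{2s}P)$ now gives regularity.

**Approximation.** Let $\tilde P$ be $P_c^u$ with the gates removed. If a gate differs from one, let $l$ be the first stage of class $c$ with $\theta_l^u>1/8+\eta$. Then $P_c^u\ge\eta^2\Lambda^{-2l}$, while the later terms of $\tilde P$ total $O(\Lambda^{-2l-2})$. Hence always
$$|\log\tilde P-\log P_c^u|\lesssim(\eta\Lambda)^{-2}.$$

Also $\mathbb E_u(\theta_t^u-\theta_t^v)^2\le1/H_t$, and both $\tilde P$ and $P_c$ are at least $\tau^2$. For large $H_t$,
$$\mathbb E_u|\log\tilde P-\log P_c|\le\frac2\tau\Big(\sum_t1/H_t\Big)^{1/2}\le\frac1{\eta\Lambda}.$$
Finally, $\log(1+e^{2s}P)$ is $1$-Lipschitz in $\log P$.

**Descent.** Put $y_c=e^{2s}P_c$, so that
$$\partial_sh=-1+2\sum_c\frac{y_c}{1+y_c}.$$
If $\partial_sh\ge1/2$, decrease $s$. If $\partial_sh\le-1/2$, increase $s$. This is feasible because $s=Z$ would give $y_c\ge1$ and $\partial_sh\ge0$.

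Otherwise, every $y_c<3$ and $\sum_cy_c>1/4$. Since $\omega$ is not a solution, $\tau\le\|\rho\|\le1$. Thus $e^s\|\rho\|\asymp1$. Let $\hat v_t$ be the unit vector along $\psi_t\odot v_t$, and take
$$\dot\omega_t=-\tfrac12\rho_t\hat v_t-|\rho_t|z_t.$$
This moves $z_t$ toward $-\operatorname{sign}(\rho_t)\hat v_t/2$. It is therefore feasible, and $\|\dot\omega\|\le\|\rho\|$.

The diagonal block of the Jacobian contributes
$$-\tfrac12\rho_t^2\|\psi_t\odot v_t\|-\rho_t|\rho_t|\theta_t^v\le-\rho_t^2/8$$
to $\rho_t\dot\rho_t$. Here we used that $\rho_t$ has the sign of $\theta_t^v-1/8$. The off-diagonal blocks contribute $O(\nu E/\Lambda)\|\rho\|^2$ in total absolute value. Therefore
$$D_\omega h\,\dot\omega=2e^{2s}\sum_t\frac{\rho_t\dot\rho_t}{1+y_{c(t)}}\le-\frac{e^{2s}\|\rho\|^2}{32}.$$
Since $|(0,\dot\omega)|_s\lesssim1$, this proves descent. ∎

**Consequences.** Claims 2(a) and 3 give A1 and A2 with $L,\sigma=O(\sqrt b)$. They also give individual smoothness when $b=1$.

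The function $F-(V+\gamma h\circ\mathcal R)$ is uniformly $O(1/(\eta\Lambda))$ and has an $O(1)$-Lipschitz gradient. By Taylor's formula, its gradient is $O((\eta\Lambda)^{-1/2})$. For large $\kappa_2$, this is an arbitrarily small multiple of $\lambda^{-4}$. Claim 2(b) now shows that, for good $v$,
$$\|\nabla F(x)\|\gtrsim\lambda^{-4}\quad\text{unless the $\omega$-component of $p(x)$ is a solution.}\tag{9}$$

Finally, $V\ge V(0)$, $h(0,0)\le C$ and $h\ge\log(e^{-s}+e^s\tau^2)\ge-Z$. Hence A3 holds with $\Delta=O(Z)$.

#### Step 4: Each stage costs a round or a sample

Fix a protocol, and let $\omega$ be the second component of $p(\hat{\mathbf w})$. Probabilities in this step include the draw of $v$. Write $u^\xi$ and $\theta^\xi$ for the table and scores of an informative sample $\xi$.

**What a query reads.** Identify a query at $x$ with the second component $\omega'$ of $\mathcal R(x)$. On an informative sample $\xi$, it can be answered as follows. Go through the stages of its class in order, and read the entries $u^\xi_{t,a}$ with $\psi_{t,a}(\omega')\ne0$. Stop after the first stage with
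$$\theta^\xi_t(\omega')\ge\tfrac18+2\eta.$$
These entries determine the value and the gradient. Indeed, the features and gates are smooth and nonnegative, so their derivatives vanish wherever they do.

We give the protocol all entries read and tell it which samples are informative. We treat the output as a query at $\omega$, made in round $R+1$ by an extra client with no data.

**The fingerprinting inequality.** Fix a query $\omega'$. Let $\mathcal G$ consist of the seed, the informative flags, all reads from earlier rounds, and the querying client's earlier reads in the current round. Then $\omega'$ is determined by $\mathcal G$.

The likelihood of adaptively chosen reads factorizes over entries. So, given $\mathcal G$, the families $(v_{t,a},(u_{t,a}^\xi)_\xi)$ are independent across $(t,a)$, each conditioned only on its own read entries.

Fix a stage $t$ and a set $\mathcal S$ of at most $\nu$ informative samples of class $c(t)$. Put
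$$Y_a=2v_{t,a}-\sum_{\xi\in\mathcal S}(u^\xi_{t,a}-v_{t,a}),\qquad|Y_a|\le4\nu.$$
Call $a$ *clean* if $\mathcal G$ contains no entry $(t,a)$ of a sample outside $\mathcal S$.

If the signs $u_1,\dots,u_j$ have been read at $(t,a)$, the uniform prior gives
$$\mathbb E[v_{t,a}\mid\mathcal G]=\frac{u_1+\dots+u_j}{j+2}.$$
Each unread term $u^\xi_{t,a}-v_{t,a}$ has conditional mean zero. Hence $\mathbb E[Y_a\mid\mathcal G]=0$ for clean $a$. The sum $\sum_{a\text{ clean}}\psi_{t,a}z_{t,a}Y_a$, evaluated at $\omega'$, thus has conditional second moment at most $16\nu^2/H_t$.

The number of choices of query index, stage and set $\mathcal S$ does not depend on the $H_t$. By Chebyshev's inequality and a union bound, large $H_t$ make all these sums at most $\eta$, with probability at least $0.99$. On that event, applying Cauchy–Schwarz to the remaining coordinates gives, for all choices simultaneously,
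$$2\theta^v_t(\omega')\le\sum_{\xi\in\mathcal S}\big(\theta_t^\xi(\omega')-\theta_t^v(\omega')\big)+\eta+4\nu\Big(\sum_{a\text{ not clean}}\psi_{t,a}(\omega')^2\Big)^{1/2}.\tag{10}$$

**The sample budget.** Fix a scarcest class $c_k$ for each client, with an arbitrary choice for the extra client. Let $X_k$ count its informative samples of that class. For any fixed set of $\min(R,K)$ real clients, $\mathbb E\,2^{\sum X_k}\le e^{M_R/b}$. By Markov's inequality and a union bound, with probability at least $7/8$ all such sums are at most
$$X=2M_R/b+R\log_2K+3.$$
Note that $\nu\ge C(X+R+1)$.

**The charging argument.** Assume that both events hold and, for contradiction, that $\omega$ is a solution. We use two definitions.

- A query $\omega'$ is *$t$-close* if $\|\bar\omega'_{\le t}-\bar\omega_{\le t}\|\le\eta\Lambda^{-t}$. Its scores at stages up to $t$ then differ from those at $\omega$ by at most $2\eta$.
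- An informative sample $\xi$ of class $c(t)$ is *spent at $t$* if $\theta_t^\xi(\omega)\ge1/8+4\eta$.

By the stopping rule, a $(t-1)$-close query reads no stage-$t$ entry of a sample spent before $t$.

For $0\le t\le\nu$, let $R_t$ be the first round containing a $t$-close query. This sequence is nondecreasing and at most $R+1$. Its level sets partition $\{0,\dots,\nu\}$ into at most $R+1$ intervals.

Fix one such interval $[t_0,t_1]$. Choose a $t_1$-close query $\omega'$ in its round, made by some client $k$. Let $t\in(t_0,t_1]$ be a stage of class $c_k$. Let $\mathcal S$ consist of client $k$'s informative samples of that class that are not spent before $t$. Then $|\mathcal S|\le X\le\nu$.

Since $R_{t-1}=R_{t_1}$, every $(t-1)$-close query in $\mathcal G$ was made by client $k$ in the current round. Such a query reads stage-$t$ entries only from $\mathcal S$.

Any other query $\omega''$ in $\mathcal G$ satisfies
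$$\|\bar\omega''_{<t}-\bar\omega'_{<t}\|\ge\eta\Lambda^{1-t}-\eta\Lambda^{-t}\ge\tfrac12\eta\Lambda^{1-t}.$$
By Claim 1(c), the stage-$t$ coordinates it reads carry at most $(13/16)^\mu$ of the squared mass of $\psi_t(\omega')$. By (8), the last term of (10) is therefore at most $\eta$.

Since $\theta_t^v(\omega')\ge1/8-3\eta$, inequality (10) gives
$$\sum_{\xi\in\mathcal S}\big(\theta_t^\xi(\omega')-\theta_t^v(\omega')\big)\ge\tfrac14-8\eta\ge\tfrac16.$$
So $\mathcal S$ is nonempty, and some $\xi\in\mathcal S$ has
$$\theta_t^\xi(\omega)\ge\tfrac18-5\eta+\tfrac1{6\nu}\ge\tfrac18+4\eta.$$
This sample is spent for the first time at $t$. Charge stage $t$ to it.

Distinct stages are charged to distinct samples. These samples belong to the scarcest classes of at most $R$ real clients, so there are at most $X$ of them. Each interval supplies at least $(t_1-t_0+1)/C-1$ charged stages. Summing over intervals,
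$$\frac{\nu+1}C-(R+1)\le X,$$
which contradicts the choice of $\nu$.

Thus $\omega$ is a solution with probability at most $0.01+1/8$. Since $v$ is good with probability at least $0.99$, there is a fixed good $v$ for which the solution probability is below $1/2$. By (9), that instance proves Lemma 1. ∎

### B. Proof of Theorem 1

**Part (a).** Put $\delta=\epsilon/8$. A refresh has mean-squared error at most $\sigma^2/\bar q^2\le\delta^2$. A $j$-transport over distance at most $\delta/L$ adds a conditionally centered error with second moment at most $\delta^2/j$.

Between refreshes, the anchor undergoes at most $\bar q$ transports, each using $\bar q$ tuples. Within a block, the leader adds fewer than $q$ transports, each using $q$ tuples. Hence every error $\mathbf e_i=\mathbf g_i-\nabla F(\mathbf w_i)$ satisfies $\mathbb E\|\mathbf e_i\|^2\le3\delta^2$.

By A1, $F$ is $L$-smooth, so
$$F(\mathbf w_{i+1})\le F(\mathbf w_i)-\frac\delta L\Big(\|\nabla F(\mathbf w_i)\|-2\|\mathbf e_i\|-\frac\delta2\Big).$$
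Summing over the steps gives
$$\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\frac{L\Delta}{\delta T'}+4\delta\le\epsilon.$$

The protocol uses $O(T'\bar q+\bar q^2)=O(TS+S^2)$ tuples, local and pooled together. The condition on $n_{\min}$ therefore leaves enough pooled tuples. It remains to check the local tuples and the rounds.

*Case $M_R\le4R\bar q^2$.* A block takes two rounds and $q(q-1)$ local tuples. If $q=1$, none are needed. Otherwise, the leaders can serve at least $M_R/q^2-R\ge R$ blocks. So $2R$ rounds allow $Rq\gtrsim R+\sqrt{RM_R}$ steps. In this case $M_R/S\le18\sqrt{RM_R}$, so $Rq\gtrsim\Pi(R)$.

*Case $M_R>4R\bar q^2$.* A block uses at most $2\bar q^2$ local tuples and needs no communication. Each leader runs all its blocks in a single round. Together they serve at least $M_R/(2\bar q^2)-R\ge M_R/(4\bar q^2)$ blocks. This allows $M_R/(4\bar q)\gtrsim\Pi(R)$ steps.

In both cases, $T'$ steps are available when $\kappa$ is large.

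**Part (b).** Let $\ell=\log(3+KT\log Q)$. Whenever $\nu\le T$, we have $\ell_0\lesssim\ell$. We can therefore fix $\epsilon_0\asymp\ell^{-4}$ below the gradient bound of Lemma 1 for all such $\nu$. For a small constant $\kappa_3$, choose
$$b=\max\Big\{1,\ \min\big\{M_R/R,\ \kappa_3\epsilon_0^2S^2\big\}\Big\}.$$
Since $S\ge\mathcal L$, we have $b\le\kappa_3\epsilon_0^2S^2$ for large $\kappa$. Moreover,
$$\sqrt b\,\nu\lesssim\ell R\sqrt b+\frac{M_R}{\sqrt b}\lesssim\ell^4\,\Pi(R).\tag{11}$$
In particular, $\nu\le T$ for large $\kappa$.

Replace each loss $f$ of Lemma 1 by $\alpha_1\alpha_2f(\mathbf w/\alpha_2)$. Here $\alpha_1=3\epsilon/\epsilon_0$, and $\alpha_2$ is a sufficiently large constant times $\alpha_1\sqrt b/L$. A protocol for the rescaled problem is also one for the original problem.

The choice of $\alpha_2$ gives A1. The variance is $O(\alpha_1^2b)\le\sigma^2$ for small $\kappa_3$, which gives A2. By (11), the initial gap is
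$$O(\alpha_1\alpha_2\nu\ell)=O\big(\ell^{13}\,\Pi(R)\,\epsilon^2/L\big)\le\Delta,$$
which gives A3. Finally, $\|\nabla F(\hat{\mathbf w})\|\ge3\epsilon$ with probability at least $1/2$, so the protocol does not succeed. ∎
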